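\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KS}{\textit{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\qed}{\unskip\nobreak\hfill$\Box$\medskip}
\begin{document}
\title{Kolmogorov complexity and cryptography\\ with several eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recipient knows a key $a$, and we publish a message from which she can recover a string $b$. An.~Muchnik proved that for an eavesdropper who knows $c$, a well-chosen message leaves $b$ with complexity $\min\{\KS(a|c),\KS(b|c)\}$, the largest possible value. What if the message is read by two eavesdroppers who know different strings and do not talk to each other?

All secrecy may then be lost. For any independent random $n$-bit strings $a$ and $b$ we can give the two eavesdroppers $2n$-bit strings, each independent of $a$ and independent of $b$ (but not of the pair), so that after any message of any length one of them knows $b$ at least as well as the recipient does.

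More generally, for every pair $a,b$, every fixed number of eavesdroppers who are independent in this sense, and every bound on their complexity, we find which levels of secrecy can be guaranteed in the worst case. We also consider a fixed number $p$ of recipients, where the keys and $b$ are random and jointly independent. Keys as long as $b$ guarantee full secrecy against one such eavesdropper; against two, keys $p+1$ times as long are necessary and sufficient. All results hold with logarithmic precision.
\end{abstract}

\section{One message and several eavesdroppers}

In this section we recall what is known about one eavesdropper, see what changes when a second one appears, and state the general answer. The proofs are given in Sections~\ref{sec:pos} and~\ref{sec:neg}.

Everywhere $N\ge2$ is an upper bound for the lengths of the given strings and for the numerical parameters. The signs $\lesssim$, $\gtrsim$, $\approx$ denote relations that hold up to $O(\log N)$. The number $k$ of eavesdroppers and the number $p$ of recipients are fixed, and hidden constants may depend on them. Strings $x$ and $y$ are \emph{independent} if $\KS(x|y)\approx\KS(x)$, and $x$ is \emph{simple given} $y$ if $\KS(x|y)\approx0$. The length of a message $f$ is \emph{not} assumed to be bounded in terms of $N$. This causes no trouble, since the error in the Kolmogorov--Levin formula $\KS(x,y|f)\approx\KS(x|f)+\KS(y|x,f)$ does not depend on~$f$.

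\subsection*{One eavesdropper}

The recipient knows $a$ and the eavesdropper knows $c$. We look for a message $f$ such that $\KS(b|a,f)\approx0$ and $\KS(b|c,f)$ is large; the message may depend on all the strings, including $c$. We call $\KS(b|c,f)$ the \emph{secrecy} of $f$ against $c$. Muchnik~\cite[Theorem~2]{crypto} proved that the best secrecy is
	$$
\min\{\KS(a|c),\KS(b|c)\}+O(\log N).
	$$
He also showed~\cite[Theorem~4]{crypto} that a message of length about $\KS(b|a)$ is enough if
	\begin{equation}\label{eq:condition}
\KS(a|c)\gtrsim\KS(b|c)+\KS(b|a),
	\end{equation}
and that without this condition short messages may fail~\cite[Theorem~5]{crypto}. Caillat-Grenier, Romashchenko and Zyavgarov~\cite[Propositions~2 and~3]{mixing} gave algebraic examples of such a failure. They deal with messages that are shorter than $c$, and with messages of polynomial length that are independent of $c$ given $a,b$. All these negative results restrict the message, as they must in view of the first theorem.

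\subsection*{Two eavesdroppers}

Now let the same message be seen by two people who know $c_1$ and $c_2$ respectively. There is a good message against each of them. Is there one that is good against both? Eavesdroppers who do not cooperate are a familiar subject in Shannon's theory (see, e.g.,~\cite{compound}), but as far as we know this question has not been considered for individual strings.

It is easy to see that something can be lost. Let $a,b$ be independent random elements of the field of size $2^n$. Let $c_1=a+b$ and $c_2=a+\xi b$, where $\xi\ne0,1$ is a simple element. Each $c_i$ is independent of $a$ and of $b$, so secrecy $n$ is possible against each of them. Any two of the four strings determine $x=\langle a,b\rangle$. Therefore, if $\KS(b|a,f)\approx0$, then
	$$
\KS(b|c_1,f)+\KS(b|c_2,f)\approx 2\KS(x|f)-\KS(c_1|f)-\KS(c_2|f)\lesssim\KS(x|f)\lesssim n.
	$$
So one of the two secrecies is at most $n/2$. One might expect that $n/2$ can always be achieved. In fact nothing at all can be guaranteed.

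\begin{theorem}\label{th:two}
Let $a$ and $b$ be $n$-bit strings such that $\KS(a,b)\ge2n-O(\log n)$. There exist strings $c_1,c_2$ of length $2n$, each independent of $a$ and independent of $b$, such that
	$$
\min\{\KS(b|c_1,f),\KS(b|c_2,f)\}\le\KS(b|a,f)+O(\log n)
	$$
for every string $f$.
\end{theorem}

\textbf{Remark}. For Shannon entropy the expectation $n/2$ is correct. Let $A$ and $B$ be uniformly distributed $n$-bit strings, and let each of $C_1,C_2$ be independent of $A$ and independent of $B$. Given any value of $C_i$, the distribution of $(A,B)$ has uniform marginals, so by Birkhoff's theorem it is a mixture of uniform distributions on graphs of permutations. Hence there is a random permutation $\Pi_i$ such that $B=\Pi_i(A)$ and $B$ is uniform given $C_i,\Pi_i$. Toss a coin $I\in\{1,2\}$ and send $F=(I,\Pi_I)$. Then $H(B|A,F)=0$ and $H(B|C_i,F)\ge n/2$ for both $i$. So we get a $\forall\exists$-statement that is true for entropy and false for complexity; the first such statement was found by Muchnik and Vereshchagin~\cite{versus}.

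\subsection*{The secrecy region}

Theorem~\ref{th:two} is an extreme case of a result that applies to all pairs of strings. Let $a,b$ be arbitrary strings, and let $\ell\ge0$ be an integer (it will bound the knowledge of an eavesdropper). Put
	$$
m=\KS(a),\qquad n=\KS(b),\qquad \mu=\min\{m,n\},\qquad
\theta=\min\bigl\{n,\ \max\{m,n\}-\KS(b|a)\bigr\}.
	$$
(We have $\theta\ge-O(1)$; a negative value is replaced by $0$.) A vector $(\sigma_1,\ldots,\sigma_k)$ of non-negative reals is called \emph{admissible} if at least one of the following two conditions holds:
\begin{itemize}
\item[(I)] $\sigma_i\le\theta$ for all $i$;
\item[(II)] for every non-empty set $J\subset\{i\colon\sigma_i>0\}$,
	$$
\sum_{i\in J}\sigma_i\le\mu+(\#J-1)(m-\ell).
	$$
\end{itemize}

\begin{theorem}\label{th:main}
Let $a,b$ be strings of length at most $N$, and let $\ell\le N$.

\textup{(1)} Let $c_1,\ldots,c_k$ be strings of length at most $N$, all of which, except possibly one, have complexity at most $\ell$. Assume that $\KS(a|c_i)\ge m-\eta$ and $\KS(b|c_i)\ge n-\eta$ for some $\eta\ge0$ and all $i$. Then for every admissible vector there exists a string $f$ of length $O(N)$ such that
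	$$
\KS(b|a,f)\approx0\qquad\text{and}\qquad\KS(b|c_i,f)\gtrsim\sigma_i-\eta\quad\text{for all $i$}.
	$$

\textup{(2)} There exist strings $c_1,\ldots,c_k$ of length $\ell$, each independent of $a$ and independent of $b$, with the following property: for every string $f$ there is an admissible vector such that
	$$
\KS(b|c_i,f)\lesssim\sigma_i+\KS(b|a,f)\quad\text{for all $i$}.
	$$
\end{theorem}

\subsection*{What the answer means}

The theorem says that the admissible vectors are exactly the secrecy levels that can be promised against all $k$-tuples of $\ell$-bit eavesdroppers who are independent of $a$ and of $b$. Messages of linear length are enough to keep this promise, and longer messages do not allow a better one. For $k=2$ it also shows that only the smaller of the two complexities $\KS(c_1)$, $\KS(c_2)$ needs to be bounded.

Suppose we care only about the smallest of the $k$ secrecies. The quantity $(\mu+(j-1)(m-\ell))/j$ is monotone in $j$, so for a vector with equal positive coordinates only the cases $\#J=1$ and $\#J=k$ matter in~(II). Since $\theta\lesssim\mu$, the guaranteed secrecy equals
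	\begin{equation}\label{eq:value}
\min\Bigl\{\mu,\ \max\Bigl\{\theta,\ \frac{\mu+(k-1)(m-\ell)}{k}\Bigr\}\Bigr\}+O(\log N).
	\end{equation}
For $k=1$ this is Muchnik's value $\mu$. For independent random $n$-bit strings $a,b$ we get
	$$
\max\{0,\ n-(1-1/k)\ell\}.
	$$
Taking $k=2$ and $\ell=2n$ in part~(2) we obtain Theorem~\ref{th:two}, and part~(1) shows that the length $2n$ there cannot be decreased.

Finally, let $k\ge2$ and $\ell\ge m+\mu$. Then \eqref{eq:value} is just $\theta$, and full secrecy $\KS(b)$ can be guaranteed if and only if $\KS(a)\gtrsim\KS(b)+\KS(b|a)$. For our eavesdroppers this is condition~\eqref{eq:condition}. With one eavesdropper that condition served only to make the message short. With two, it is exactly what is needed, for every pair $a,b$, to be sure that a fully secret message exists.

\section{A construction of secret messages}\label{sec:pos}

Here we prove the first part of Theorem~\ref{th:main}. The idea is to publish a piece of what each eavesdropper knows. She learns nothing from her own piece, while the recipient gets all the pieces and so partly catches up with her. Then we add just enough information for the recipient to decode. Publishing fingerprints until the legitimate parties know all the data is a method from secret key agreement~\cite{narayan,zimand}; here it is applied also to the data of the adversaries. We allow several recipients with keys $a_1,\ldots,a_p$, since this costs nothing and is used in Section~\ref{sec:recipients}.

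\subsection*{Fingerprints}

We need Muchnik's conditional description theorem for several conditions~\cite{codes}, in the form given in~\cite[Theorem~5]{fork}:
	\begin{quote}
for a string $x$ and a fixed number of strings $y_j$, all of length $O(N)$, and for every integer $0\le t\le O(N)$, there is a string $z$ of length $t$ such that $\KS(z|x)\approx0$ and $\KS(z|y_j)\gtrsim\min\{t,\KS(x|y_j)\}$ for all $j$.
	\end{quote}
(For $t\ge|x|$ just append zeros to $x$.) We call $z$ a \emph{fingerprint} of $x$ for the conditions $y_j$. Adding $\KS(y_j)$ to both sides gives
	\begin{equation}\label{eq:finger}
\KS(y_j,z)\gtrsim\min\{\KS(y_j)+t,\ \KS(y_j,x)\}.
	\end{equation}
In particular, if $t\ge\KS(x|y_j)$, then $x$ is simple given $y_j,z$.

The next lemma tells how to finish a message whose first part $z$ is already chosen.

\begin{lemma}\label{lem:finish}
Let $a_1,\ldots,a_p,b,c_1,\ldots,c_k,z$ be strings of length $O(N)$. Let $x=\langle a_1,\ldots,a_p,b\rangle$ and $r=\max_q\KS(x|a_q,z)$. There exists a string $f$ of length $O(N)$ such that $\KS(b|a_q,f)\approx0$ for all $q$ and
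	$$
\KS(b|c_i,f)\gtrsim\min\{\KS(b|c_i,z),\ \KS(x|c_i,z)-r\}\quad\text{for all $i$}.
	$$
\end{lemma}

\textbf{Proof}. Let $u$ be a fingerprint of $x$ of length $r$ for the conditions $\langle a_q,z\rangle$ and $\langle b,c_i,z\rangle$, and let $f=\langle z,u\rangle$. By the choice of $r$, the string $x$ is simple given $a_q,f$. By~\eqref{eq:finger},
	$$
\KS(b,c_i,f)\gtrsim\min\{\KS(b,c_i,z)+r,\ \KS(x,c_i,z)\}.
	$$
It remains to subtract $\KS(c_i,f)\lesssim\KS(c_i,z)+r$.\qed

\subsection*{Positive result}

The following statement needs no independence assumptions. The number $t_i$ is the size of the piece taken from the $i$th eavesdropper.

\begin{theorem}\label{th:positive}
Let $a_1,\ldots,a_p,b,c_1,\ldots,c_k$ be strings of length at most $N$ such that $\KS(a_q|c_i)\ge\alpha$ and $\KS(b|c_i)\ge\beta$ for all $q,i$, and $\KS(c_i)\le\ell$ for all $i<k$, where $\ell\le N$. Let $t_1,\ldots,t_k$ be non-negative integers with sum $T\le\ell$. Then there exists a string $f$ of length $O(N)$ such that $\KS(b|a_q,f)\approx0$ for all $q$ and
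	$$
\KS(b|c_i,f)\gtrsim\min\{\beta-T+t_i,\ \alpha-\ell+t_i\}\quad\text{for all $i$}.
	$$
\end{theorem}

\textbf{Proof}. Let $x=\langle a_1,\ldots,a_p,b\rangle$ and $L=\max\{\ell,\KS(c_k)\}$. If $\KS(c_i)<\ell$, we add to $c_i$ a string of length $\ell-\KS(c_i)$ that is incompressible given $x,c_i$. It is enough to prove the claim for these better informed eavesdroppers. So we may assume that
	\begin{align*}
\KS(c_i)&\approx\ell,& \KS(a_q,c_i)&\gtrsim\alpha+\ell,& \KS(b,c_i)&\gtrsim\beta+\ell\qquad(i<k),\\
\KS(c_k)&\approx L,& \KS(a_q,c_k)&\gtrsim\alpha+L,& \KS(b,c_k)&\gtrsim\beta+L.
	\end{align*}

For $i=1,\ldots,k$ in turn, choose a fingerprint $z_i$ of $c_i$ for the conditions $\langle a_q,z_1,\ldots,z_{i-1}\rangle$ and $\langle b,c_j,z_1,\ldots,z_{i-1}\rangle$ (for all $q$ and $j$). Its length is $t_i$ for $i<k$, and $t_k+L-\ell$ for $i=k$. Let $z=\langle z_1,\ldots,z_k\rangle$. We claim that for all $q$ and $i$
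	\begin{align}
\KS(a_q,z)&\gtrsim\alpha+T+L-\ell,\label{eq:az}\\
\KS(c_i,z)&\lesssim L+T-t_i,\label{eq:cz}\\
\KS(b,c_i,z)&\gtrsim\beta+L.\label{eq:bcz}
	\end{align}

To get \eqref{eq:az}, start with $\KS(a_q)\gtrsim\alpha$ and apply \eqref{eq:finger} repeatedly. For $i<k$ we obtain
	$$
\KS(a_q,z_1,\ldots,z_i)\gtrsim\min\{\alpha+t_1+\ldots+t_i,\ \alpha+\ell\}=\alpha+t_1+\ldots+t_i.
	$$
The last step gives $\min\{\alpha+T+L-\ell,\ \alpha+L\}=\alpha+T+L-\ell$. For \eqref{eq:cz}, note that $z_i$ is simple given $c_i$, and add the lengths of the other fingerprints to $\KS(c_i)$. Inequality~\eqref{eq:bcz} is evident for $i=k$. For $i<k$ we apply \eqref{eq:finger} to $z_k$:
	$$
\KS(b,c_i,z)\gtrsim\min\{\KS(b,c_i)+L-\ell,\ \KS(b,c_k)\}\gtrsim\beta+L.
	$$

Now use Lemma~\ref{lem:finish} for this $z$. From \eqref{eq:bcz} and \eqref{eq:cz} we get $\KS(b|c_i,z)\gtrsim\beta-T+t_i$. From \eqref{eq:az} and \eqref{eq:cz} we get
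	$$
r\lesssim\KS(x,z)-(\alpha+T+L-\ell),\qquad \KS(x|c_i,z)\gtrsim\KS(x,z)-(L+T-t_i),
	$$
so $\KS(x|c_i,z)-r\gtrsim\alpha-\ell+t_i$.\qed

\textbf{Proof} of Theorem~\ref{th:main}, part~(1). If the vector satisfies~(I), apply Lemma~\ref{lem:finish} with $p=1$ and empty $z$. Here $r\approx\KS(b|a)$, $\KS(b|c_i)\ge n-\eta$ and $\KS(x|c_i)\gtrsim\max\{m,n\}-\eta$. So all the secrecies are at least $\theta-\eta-O(\log N)$.

Let the vector satisfy~(II). Put $\tau_i=\max\{0,\sigma_i+\ell-m\}$ if $\sigma_i>0$, and $\tau_i=0$ otherwise. For every $j$ with $\sigma_j>0$, condition~(II) for $J=\{j\}\cup\{i\colon\tau_i>0\}$ reads
	\begin{equation}\label{eq:tau}
\sigma_j+\sum_{i\ne j}\tau_i\le\mu.
	\end{equation}
If some $\tau_j$ is positive, this gives $\sum_i\tau_i\le\mu+\ell-m\le\ell$. So in any case we may apply Theorem~\ref{th:positive} with $t_i=\lfloor\tau_i\rfloor$, $\alpha=m-\eta$ and $\beta=n-\eta$, giving the exceptional eavesdropper the number $k$. For $\sigma_j>0$ we have $n-T+t_j\ge\sigma_j$ by~\eqref{eq:tau}, and $m-\ell+t_j\ge\sigma_j-1$ by the definition of $\tau_j$. For $\sigma_j=0$ there is nothing to prove.\qed

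\section{A combinatorial construction of incompatible\\ eavesdroppers}\label{sec:neg}

Let us first describe the idea in the situation of Theorem~\ref{th:two}, ignoring polynomial factors. Take a random bipartite graph with $2^{2n}$ vertices in each part and $2^{3n}$ edges. The edges are labeled by pairs $\langle a,b\rangle$, and every label is used $2^n$ times. The eavesdroppers get the two ends of a random edge with the true label.

A message that allows the recipient to decode leaves only $2^n$ labels possible; delete the edges with other labels. A typical vertex had $2^n$ edges and now has about one, so its owner learns $b$. The sender can choose the message so that some special vertices keep many edges. However, the special vertices can keep only about $2^n$ edges in total. To defeat both eavesdroppers, the true edge should lie in a subgraph formed by these edges in which all degrees are large. But a random graph of our density has no dense subgraphs of such a small size.

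So we need two properties of a random graph: one concerns labels and vertices, and the other concerns vertices from different parts. The use of graphs without dense subgraphs to get bounds that hold for every additional condition goes back to the work on common information~\cite{common,lattice}. A property of the first kind was used against one eavesdropper in~\cite{crypto,mixing}. It is the second property that allows us to drop all restrictions on the message.

\subsection*{Combinatorial statement}

In the general case an edge is a pair $\langle x,\rho\rangle$, where $x$ is the label and $\rho$ is a string of random bits. We first compress the edge to a pair that consists of a prefix of $x$ and a hash value $\pi(x,\rho)$. The ends of the edge are functions of this pair. We write $\BB^t$ for the set of $t$-bit strings.

\begin{lemma}\label{lem:graph}
Let $\mu\le M\le N$, $\ell\le N$ and $\lambda$ be non-negative integers. For $x\in\BB^M$ let $g(x)$ be the $\mu$-bit prefix of $x$. There exist functions
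	$$
\pi\colon\BB^M\times\BB^\lambda\to\BB^\ell,\qquad
\gamma_1,\ldots,\gamma_k\colon\BB^\mu\times\BB^\ell\to\BB^\ell
	$$
with the following properties, where $P=O(N)$ depends only on $N$ and $k$.

\textup{(a)} For every $i$ and all sets $X\subset\BB^M$, $U\subset\BB^\ell$, the number of pairs $\langle x,\rho\rangle\in X\times\BB^\lambda$ such that $\gamma_i(g(x),\pi(x,\rho))\in U$ is at most
	$$
P\cdot\bigl(\#X+\#U+\#X\cdot\#U\cdot2^{\lambda-\ell}\bigr).
	$$

\textup{(b)} For every non-empty $J\subset\{1,\ldots,k\}$ and all sets $U_i\subset\BB^\ell$ \textup($i\in J$\textup), the number of $v\in\BB^\mu\times\BB^\ell$ such that $\gamma_i(v)\in U_i$ for all $i\in J$ is at most
	$$
P\cdot\Bigl(\sum_{i\in J}\#U_i+2^{\mu+\ell}\prod_{i\in J}\frac{\#U_i}{2^\ell}\Bigr).
	$$
\end{lemma}

\textbf{Proof}. If $S$ is a sum of independent $0$--$1$ variables and $E$ is its expectation, then the expectation of $2^S$ is at most $e^E\le2^{2E}$. By Markov's inequality,
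	\begin{equation}\label{eq:tail}
\Pr[S>2E+K]\le2^{-K}.
	\end{equation}
Fix an integer $D$, depending only on $k$, such that $k2^{2N}\cdot2^{-DN}\le1/4$. We may assume that all the sets in (a) and (b) are non-empty.

First choose all values of $\gamma_1,\ldots,\gamma_k$ independently and uniformly. For given $J$ and $U_i$, the number of points counted in~(b) is a sum of independent $0$--$1$ variables with expectation $2^{\mu+\ell}\prod_{i\in J}(\#U_i/2^\ell)$. Apply~\eqref{eq:tail} with $K=DNs$, where $s=\sum_{i\in J}\#U_i$. There are at most $(k2^N)^s$ choices of $J$ and $U_i$ with a given $s$. So the total probability of failure is at most $\sum_{s\ge1}4^{-s}=1/3$.

Next, for given $i$, $g\in\BB^\mu$ and $c\in\BB^\ell$, the expected number of $u\in\BB^\ell$ with $\gamma_i(g,u)=c$ equals~$1$. There are at most $k2^{2N}$ such triples. By~\eqref{eq:tail}, with probability at least $3/4$ we have
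	\begin{equation}\label{eq:fibre}
\#\{u\colon\gamma_i(g,u)=c\}\le2+DN\quad\text{for all $i,g,c$}.
	\end{equation}
Since $1/3+1/4<1$, we can fix functions $\gamma_i$ for which neither failure occurs.

Now choose the values of $\pi$ independently and uniformly. For given $i,X,U$, the events $\gamma_i(g(x),\pi(x,\rho))\in U$ are independent for different pairs $\langle x,\rho\rangle$. By~\eqref{eq:fibre} each of them has probability at most $(2+DN)\#U/2^\ell$. Apply~\eqref{eq:tail} with $K=DNs$, where $s=\#X+\#U$. There are at most $k(2^{N+1})^s\le(k2^{2N})^s$ triples $i,X,U$ with a given $s$, so the probability of failure is again at most $1/3$. Thus (a) and (b) can be achieved with $P=2(2+DN)$.\qed

\subsection*{From sets to complexities}

In the next lemma $w$ is the true edge and $v$ is its compressed form. The $y_j$ are the strings of which the eavesdroppers should be independent. Claims (iii) and (iv) correspond to properties (a) and~(b).

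\begin{lemma}\label{lem:strings}
Let a string $x$ and a fixed number of strings $y_j$ be given, all of length at most $N$. Let $g$ be a prefix of $x$ of length $\mu$, let $\ell\le N$, and let $\nu=\min_j\KS(x|y_j)$. There exist strings $w,v$ of length $O(N)$ and $c_1,\ldots,c_k$ of length $\ell$ such that:
\begin{itemize}
\item[\textup{(i)}] $x$ and $v$ are simple given $w$, while $g$ and all $c_i$ are simple given $v$\textup;
\item[\textup{(ii)}] every $c_i$ is independent of every $y_j$\textup;
\item[\textup{(iii)}] for every string $f$, either $\KS(w|f)\lesssim\KS(x|f)$, or
	$$
\KS(w|c_i,f)\lesssim\max\{0,\ \KS(x|f)-\nu\}\quad\text{for all $i$};
	$$
\item[\textup{(iv)}] for every string $f$ and every non-empty $J$, either $\KS(v|c_i,f)\approx0$ for some $i\in J$, or
	$$
\KS(v|f)-\sum_{i\in J}\KS(c_i|f)\lesssim\mu-(\#J-1)\ell.
	$$
\end{itemize}
\end{lemma}

\textbf{Proof}. Let $M=|x|$, and let $\lambda\le2N$ be a number to be chosen below. The properties in Lemma~\ref{lem:graph} are decidable, so the first tuple of functions that has them has complexity $O(\log N)$. Take this tuple, and take a string $\rho\in\BB^\lambda$ that is incompressible given $x$ and all the $y_j$. Put
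	$$
w=\langle x,\rho\rangle,\qquad v=\langle g,\pi(x,\rho)\rangle,\qquad c_i=\gamma_i(v).
	$$
Claim (i) is clear.

Let $f$ be any string, and write $h(\cdot)$ for $\KS(\cdot|f)$. The sets
	$$
X=\{x'\in\BB^M\colon h(x')\le h(x)\},\qquad U_i=\{c'\in\BB^\ell\colon h(c')\le h(c_i)\}
	$$
have fewer than $2^{h(x)+1}$ and $2^{h(c_i)+1}$ elements respectively. They can be enumerated given $f$ and $O(\log N)$ bits. Hence the same is true for the sets counted in (a) and (b), which contain $w$ and $v$ respectively. Describing $w$ and $v$ by their ordinal numbers in these enumerations, we get
	\begin{align}
h(w)&\le\max\{h(x),\ h(c_i),\ h(x)+h(c_i)+\lambda-\ell\}+\varepsilon\quad\text{for every $i$},\label{eq:A}\\
h(v)&\le\max\Bigl\{\max_{i\in J}h(c_i),\ \mu+\ell+\sum_{i\in J}(h(c_i)-\ell)\Bigr\}+\varepsilon\quad\text{for every $J\ne\varnothing$}.\label{eq:B}
	\end{align}
By the choice of $\rho$ we also have
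	\begin{equation}\label{eq:C}
\KS(w|y_j)\ge\KS(x|y_j)+\lambda-\varepsilon.
	\end{equation}
Here $\varepsilon=O(\log N)$ is a positive integer that can be taken the same for all $f$ and all $\lambda\le2N$. Now we let
	$$
\lambda=\max\{0,\ell-\nu\}+3\varepsilon.
	$$
This is at most $2N$ for large $N$, and for bounded $N$ the lemma is trivial.

To prove (ii), let $f=y_j$ in~\eqref{eq:A} and compare with~\eqref{eq:C}. The maximum cannot be attained at the first term, since $\lambda>2\varepsilon$. If it is attained at the second term, then $\KS(c_i|y_j)\ge\nu+\lambda-2\varepsilon\ge\ell$. If it is attained at the third term, then $\KS(c_i|y_j)\ge\ell-2\varepsilon$. As $c_i$ has length $\ell$, in both cases it is independent of $y_j$.

Let us prove (iii). If $\ell\le\nu$, then $\rho$ has logarithmic length and the first alternative holds. Otherwise $\lambda-\ell\approx-\nu$. If $h(w)\le h(x)+\varepsilon$, the first alternative holds again. If not, then for every $i$ the maximum in~\eqref{eq:A} is attained at the second or the third term, so
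	$$
\KS(w|c_i,f)\approx h(w)-h(c_i)\lesssim\max\{0,\ h(x)-\nu\}.
	$$

Finally, (iv) is a restatement of~\eqref{eq:B}, because $\KS(v|c_i,f)\approx h(v)-h(c_i)$.\qed

\subsection*{Negative result}

\textbf{Proof} of Theorem~\ref{th:main}, part~(2). One of the strings $a,b$ has complexity $\mu$. Run all programs of length $\mu$ in parallel, and let $g$ be the first one that produces this string. Then $g$ and this string are simple given each other. Let $x$ be $g$ followed by an encoding of $\langle a,b\rangle$; the strings $x$ and $\langle a,b\rangle$ are also simple given each other.

Apply Lemma~\ref{lem:strings} (with $O(N)$ in place of $N$) to $x$, $g$, $y_1=a$ and $y_2=b$. By~(ii), each $c_i$ is independent of $a$ and of $b$. We have $\nu\approx\min\{\KS(b|a),\KS(a|b)\}$. Since $m-\KS(a|b)\approx n-\KS(b|a)$, it follows that
	\begin{equation}\label{eq:nu}
m-\nu\approx\max\{m,n\}-\KS(b|a)\gtrsim0.
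	\end{equation}

Take any string $f$. Write $h(\cdot)=\KS(\cdot|f)$, $d=\KS(b|a,f)$ and $s_i=\KS(b|c_i,f)$. Describing first $a$ and then $b$, we see that $h(x)\lesssim m+d$. There are two bounds for $s_i$:
	\begin{align}
s_i&\lesssim\KS(w|c_i,f)\approx h(w)-h(c_i),\label{eq:sw}\\
s_i&\lesssim d+\KS(v|c_i,f)\approx d+h(v)-h(c_i).\label{eq:sv}
	\end{align}
The first holds because $b$ is simple given $w$. For the second, note that $v$ gives us $g$, hence one of $a$ and $b$, and that $d$ more bits are enough to get $b$ from $a$ and $f$.

Let $\sigma_i=\max\{0,\ s_i-d-D'\log N\}$, where $D'$ is a large enough constant. We have to show that this vector is admissible. Consider the two alternatives in~(iii).

Assume that the second alternative holds. By \eqref{eq:sw} and \eqref{eq:nu}, for all $i$ we have
	$$
s_i\lesssim\max\{0,\ m+d-\nu\}\lesssim\max\{m,n\}-\KS(b|a)+d.
	$$
Also $s_i\lesssim n$. So $s_i\lesssim\theta+d$, and condition~(I) is satisfied.

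Assume that the first alternative holds, so that $h(w)\lesssim m+d$. Let $J$ be a non-empty set of indices with $\sigma_i>0$. For $i\in J$ we have $s_i>d+D'\log N$. In view of~\eqref{eq:sv}, this excludes the first alternative in~(iv) when $D'$ is large enough. Now use \eqref{eq:sv} for one element of $J$, use \eqref{eq:sw} for all the others, and then apply~(iv):
	\begin{align*}
\sum_{i\in J}s_i&\lesssim d+(\#J-1)(m+d)+h(v)-\sum_{i\in J}h(c_i)\\
&\lesssim\#J\cdot d+\mu+(\#J-1)(m-\ell).
	\end{align*}
Subtracting $d+D'\log N$ from each $s_i$ absorbs the logarithmic error, and we get condition~(II).\qed

\section{Several recipients and open questions}\label{sec:recipients}

For independent random $a$ and $b$, condition~\eqref{eq:condition} asks for a key twice as long as $b$. The origin of the factor $2$ becomes clearer if the same message is addressed to $p$ recipients. Their number is irrelevant when there is one eavesdropper. When there are two, the factor becomes $p+1$: an eavesdropper may know $|b|$ bits that tie the keys to $b$, and each recipient uses up another $|b|$ bits.

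\begin{theorem}\label{th:recipients}
Let $a_1,\ldots,a_p$ be strings of length $m$, and let $b$ be a string of length $n\le m$, where $pm+2n\le N$. Assume that $\KS(a_1,\ldots,a_p,b)\approx pm+n$. Call a string \emph{uninformed} if it is independent of each of the $p+1$ strings $a_1,\ldots,a_p,b$.

\textup{(1)} For any uninformed strings $c_1,\ldots,c_k$ of length at most $N$ there exists a string $f$ of length $O(N)$ such that $\KS(b|a_q,f)\approx0$ for all $q$ and
	$$
\KS(b|c_i,f)\gtrsim\min\Bigl\{n,\ \frac{m-n}{p}\Bigr\}\quad\text{for all $i$}.
	$$
For $k=1$ the right hand side can be replaced by $n$.

\textup{(2)} There exist uninformed strings $c_1,c_2$ of length $pm+2n$ such that for every string $f$
	$$
\min\{\KS(b|c_1,f),\KS(b|c_2,f)\}\lesssim\frac{m-n}{p}+\max_q\KS(b|a_q,f).
	$$
\end{theorem}

\textbf{Proof}. (1) The claim for $k=1$ is Theorem~\ref{th:positive} with $\ell=0$. For arbitrary $k$ let $t=\min\{n,\lfloor(m-n)/p\rfloor\}$. For $q=1,\ldots,p$ in turn, take a fingerprint $u_q$ of $a_q$ of length $t$ for the conditions $\langle b,c_i,u_1,\ldots,u_{q-1}\rangle$. We have $\KS(b,c_i)\approx\KS(c_i)+n$ and $\KS(a_q,c_i)\approx\KS(c_i)+m\ge\KS(c_i)+n+pt$. So $p$ applications of~\eqref{eq:finger} give
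	$$
\KS(b,c_i,u_1,\ldots,u_p)\gtrsim\KS(c_i)+n+pt.
	$$
Write $b=b'b''$ with $|b'|=t$, and let $f$ be the concatenation of $b'\oplus u_1,\ldots,b'\oplus u_p$ and $b''$. Every recipient can decode, since $u_q$ is simple given $a_q$. The strings $b$ and $f$ determine all the $u_q$, and $|f|=n+(p-1)t$. Therefore
	$$
\KS(b|c_i,f)\approx\KS(b,c_i,f)-\KS(c_i,f)\gtrsim(n+pt)-(n+(p-1)t)=t.
	$$

(2) Apply Lemma~\ref{lem:strings} with $k=2$, $x=ba_1\ldots a_p$, $g=b$ and $\ell=pm+2n$, taking $a_1,\ldots,a_p,b$ as the strings $y_j$. Then $c_1,c_2$ are uninformed, $\mu=n$ and $\nu\approx(p-1)m+n$. For a given $f$ define $h$ and $s_i$ as before, and let $d=\max_q\KS(b|a_q,f)$. We have $\KS(a_q|b,f)\approx h(a_q,b)-h(b)\lesssim m+d-h(b)$, hence
	$$
h(x)\lesssim h(b)+\sum_q\KS(a_q|b,f)\lesssim p(m+d)-(p-1)h(b).
	$$

If the second alternative in (iii) holds, then
	$$
s_i\lesssim\KS(w|c_i,f)\lesssim\max\{0,\ m-n+pd-(p-1)h(b)\}.
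	$$
Since $h(b)\gtrsim s_i$, we conclude that $s_i\lesssim(m-n)/p+d$.

If the first alternative holds, then $h(v)\lesssim h(w)\lesssim h(x)\lesssim pm+n$. The string $b$ is simple given $v$, so $s_i\lesssim\KS(v|c_i,f)\approx h(v)-h(c_i)$. By (iv) for $J=\{1,2\}$, either one of $s_1,s_2$ is $O(\log N)$, or
	$$
s_1+s_2\lesssim2h(v)-h(c_1)-h(c_2)\lesssim h(v)+n-\ell\lesssim0.
	$$
In both cases $\min\{s_1,s_2\}\approx0$.\qed

\bigskip
\textbf{Open questions}

\begin{enumerate}
\item Let each eavesdropper have her own complexity bound $\ell_i$. For $k=2$ the guaranteed region is given by Theorem~\ref{th:main} with $\ell=\min\{\ell_1,\ell_2\}$. What is it for $k\ge3$?

\item The functions in Lemma~\ref{lem:graph} are found by exhaustive search. Can the strings $c_1,c_2$ in Theorem~\ref{th:two} be produced from $a,b$ and random bits in polynomial time, perhaps at the price of polynomial length?

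\item Theorem~\ref{th:main} deals with an arbitrary key, while Theorem~\ref{th:recipients} deals with independent keys. Is the guaranteed secrecy for two recipients always determined by the complexities of $a_1,a_2,b$, their pairs and their triple?
\end{enumerate}

\end{document}
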